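# Switching Time Gradients for Nonlinear Switched Systems: A Short Proof by an Exact Secant Identity

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a switched system with a fixed mode sequence and no state jumps, Loxton, Lin and Teo found the one-sided derivatives of the state with respect to the switching times, derived two formulae for the gradient of a terminal cost, and proved that this gradient is continuous. We deduce all of these results from one identity, which writes the difference of two trajectories as a sum of integrals between the old and the new switching times. Apart from the existence, uniqueness and boundedness of trajectories, the proof uses only linear differential equations. In particular, it quotes no theorem on differentiable dependence. We assume that the vector fields have linear growth, that they and their state Jacobians are continuous, and that the terminal cost is continuously differentiable. The same argument covers coincident switching times.

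**Key words:** *switched system, switching times, variational system, costate, secant identity*

**Mathematics Subject Classification:** *49M37, 34A12, 93C30*

## 1 Introduction

A switched system follows several differential equations, called modes, one after another. When the order of the modes is prescribed, the remaining design problem is to choose the times at which the mode changes. Gradient methods for this problem need the derivative of the cost with respect to those times, and their convergence theory normally requires that derivative to be continuous.

Costate formulae for the derivative have a long history [4, 6, 7, 13]. Nevertheless, the gradient was often described as discontinuous, and this was given as a reason for using the time-scaling transformation of [8]. Loxton, Lin and Teo [9] showed that the description is wrong. Their main result consists of the one-sided derivatives of the state (Theorems 3.1–3.3 of [9]), the variational and costate formulae for the gradient (Theorems 3.4 and 3.5), and the continuity of the gradient (Section 3.3). Rüffler and Hante [11] later treated semilinear evolution equations and included coincident switching times. Aghaee and Hager [1] gave a shorter direct proof of the costate formula, for distinct switching times and data with Lipschitz derivatives.

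The direct proofs in [1, 9] subtract the expected first-order term from the perturbed trajectory and estimate the error. An indirect proof is also well known: write the state as a composition of flows, and quote the theorem that flows depend differentiably on their initial data. As we explain in Section 4, the quoted theorem contains the whole difficulty.

The purpose of this paper is to prove the full result of [9], under slightly weaker smoothness assumptions, with neither an error equation nor that theorem. We write the dynamics as a telescoping sum in which each switching time occurs once, and solve an exact linear equation for the difference of two trajectories. The resulting identity is then used twice. Boundedness of its kernel gives continuity of the state, and hence of the kernel itself. Continuity of the kernel gives all the derivatives, together with the continuity of the gradient.

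The ingredients are classical. Linearizing a difference exactly by an averaged Jacobian is Hadamard's device, familiar from the proof of differentiable dependence in [5, Chapter V]. It also underlies the averaged adjoint method [12]. Indicator functions are used to describe the dynamics in [9], and transition matrices are used to express switching time derivatives in [6]. Exact increment formulae in optimal control are developed in [10], where they are built from the derivative of the flow. Our contribution is the short proof obtained by combining these tools. We do not claim the gradient formulae, or their validity at coincident switching times, as new.

## 2 The Switching Time Problem

Fix $T>0$, $p\ge 2$ and $x^0\in\mathbb R^n$. Let $\mathcal T$ be the set of vectors $\tau=(\tau_1,\dots,\tau_{p-1})$ such that

$$0=\tau_0\le\tau_1\le\dots\le\tau_{p-1}\le\tau_p=T.$$

For $\tau\in\mathcal T$, the *state trajectory* $x_\tau:[0,T]\to\mathbb R^n$ is the continuous solution of

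$$\dot x(t)=f^i(t,x(t)),\quad t\in(\tau_{i-1},\tau_i),\quad i=1,\dots,p,\qquad x(0)=x^0. \tag{2.1}$$

The cost to be minimized over $\mathcal T$ is

$$J(\tau)=\Phi(x_\tau(T)).$$

We write $D$ for the derivative with respect to the state, and use the Euclidean norm and its induced matrix norm.

**Assumption 2.1.** Each $f^i$ is differentiable in the state, and $f^i$ and $Df^i$ are continuous on $[0,T]\times\mathbb R^n$.

**Assumption 2.2.** For some constant $C$, every mode satisfies $\|f^i(t,\xi)\|\le C(1+\|\xi\|)$ on $[0,T]\times\mathbb R^n$.

**Assumption 2.3.** The terminal cost $\Phi$ belongs to $C^1(\mathbb R^n)$.

These conditions follow from those of [9], which also require differentiability in $t$.

By the Picard–Lindelöf theorem, applied mode by mode, and Gronwall's inequality, $x_\tau$ exists, is unique, and satisfies $1+\|x_\tau(t)\|\le(1+\|x^0\|)e^{CT}$. Hence all trajectories lie in one closed ball $B$. Put

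$$g^j=f^j-f^{j+1},\qquad j=1,\dots,p-1,$$

and let $L$ be a common bound for all $\|g^j\|$ and $\|Df^i\|$ on $[0,T]\times B$.

With $\chi$ denoting an indicator function, define

$$F_\tau(t,\xi)=f^p(t,\xi)+\sum_{j=1}^{p-1}\chi_{[0,\tau_j)}(t)\,g^j(t,\xi). \tag{2.2}$$

For $t\in[\tau_{i-1},\tau_i)$, the terms present are those with $j\ge i$, and the right-hand side telescopes to $f^i(t,\xi)$. At $t=T$ it equals $f^p(T,\xi)$. Thus $\dot x_\tau=F_\tau(t,x_\tau)$ except at finitely many times, whether or not the switching times are distinct.

Finally, we call a function $h$ on $\mathcal T$ *differentiable* at $\tau$ if there are coefficients $\partial h(\tau)/\partial\tau_j$ such that

$$h(\sigma)-h(\tau)=\sum_{j=1}^{p-1}(\sigma_j-\tau_j)\frac{\partial h(\tau)}{\partial\tau_j}+o(\|\sigma-\tau\|)\quad\text{as }\sigma\to\tau\text{ in }\mathcal T.$$

The coefficients are unique because $\mathcal T$ is convex and has nonempty interior. When $\tau_0<\tau_1<\dots<\tau_p$, they are the ordinary partial derivatives.

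## 3 Direct Differentiation

For $\tau\in\mathcal T$ and $j=1,\dots,p-1$, let $\phi^j_\tau$ be zero on $[0,\tau_j)$. On $[\tau_j,T]$, let it be the absolutely continuous solution of the *variational system*

$$\dot\phi^j_\tau(t)=DF_\tau(t,x_\tau(t))\,\phi^j_\tau(t),\qquad \phi^j_\tau(\tau_j)=g^j(\tau_j,x_\tau(\tau_j)). \tag{3.1}$$

This is the right-continuous function defined by equations (3.1)–(3.3) of [9].

### 3.1 State Increments: The Secant Identity

We first recall three standard properties of linear systems. For a bounded measurable function $A:[0,T]\to\mathbb R^{n\times n}$ and $s,t\in[0,T]$, set

$$M_A(t,s)=I+\sum_{k=1}^\infty\ \int_{s<r_1<\dots<r_k<t}A(r_k)\cdots A(r_1)\,dr_1\cdots dr_k. \tag{3.2}$$

For $s\le t$ this is the Peano–Baker series for the transition matrix (see [3]). For $s>t$ it equals $I$.

**Lemma 3.1.** *Let $A,A_1,A_2,\dots$ be measurable matrix functions on $[0,T]$ with norms at most $L$.*

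*(a) $\|M_A(t,s)\|\le e^{LT}$.*

*(b) If $z$ is absolutely continuous on $[a,T]$ and $\dot z=Az+b$ almost everywhere, with $b$ bounded and measurable, then*

$$z(t)=M_A(t,a)z(a)+\int_a^tM_A(t,s)b(s)\,ds,\qquad t\in[a,T].$$

*(c) If $A_m\to A$ almost everywhere and $(t_m,s_m)\to(t,s)$, then $M_{A_m}(t_m,s_m)\to M_A(t,s)$.*

*Proof.* The $k$th term of (3.2) has norm at most $(LT)^k/k!$, which gives (a). Part (b) is the variation of constants formula. It follows by substituting $z(t)=z(a)+\int_a^t(Az+b)$ into itself repeatedly, since the $k$-fold integral containing the unknown $z$ has norm at most $\max\|z\|\,(LT)^k/k!$. In (c), each term of the series converges by dominated convergence on $[0,T]^k$, and the bound $(LT)^k/k!$ allows us to sum the limits. □

Write $t\wedge r=\min\{t,r\}$. The integrals in the next theorem are oriented, so each switching time may move in either direction.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, there are continuous functions $K^j:[0,T]^2\times\mathcal T^2\to\mathbb R^n$, $j=1,\dots,p-1$, such that for all $\sigma,\tau\in\mathcal T$ and $t\in[0,T]$,*

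$$x_\sigma(t)-x_\tau(t)=\sum_{j=1}^{p-1}\int_{t\wedge\tau_j}^{t\wedge\sigma_j}K^j(t,s,\sigma,\tau)\,ds. \tag{3.3}$$

*Moreover,*

$$K^j(t,\tau_j,\tau,\tau)=\phi^j_\tau(t),\qquad t\in[\tau_j,T]. \tag{3.4}$$

*Proof.* We construct the kernels and then check their continuity.

**Step 1: The identity**

Let $z=x_\sigma-x_\tau$, and define

$$A_{\sigma,\tau}(s)=\int_0^1DF_\sigma\big(s,x_\tau(s)+\alpha z(s)\big)\,d\alpha.$$

This matrix function is piecewise continuous, and its norm is at most $L$ because $B$ is convex. By the fundamental theorem of calculus, $F_\sigma(s,x_\sigma(s))-F_\sigma(s,x_\tau(s))=A_{\sigma,\tau}(s)z(s)$. Computing $F_\sigma-F_\tau$ from (2.2), we therefore have, almost everywhere,

$$\dot z(s)=A_{\sigma,\tau}(s)z(s)+\sum_{j=1}^{p-1}\big(\chi_{[0,\sigma_j)}(s)-\chi_{[0,\tau_j)}(s)\big)\,g^j(s,x_\tau(s)).$$

Since $z(0)=0$, Lemma 3.1(b) gives (3.3) with

$$K^j(t,s,\sigma,\tau)=M_{A_{\sigma,\tau}}(t,s)\,g^j(s,x_\tau(s)). \tag{3.5}$$

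Since $A_{\tau,\tau}(s)=DF_\tau(s,x_\tau(s))$, the same formula applied to (3.1) gives (3.4).

**Step 2: Continuity of the kernels**

By Lemma 3.1(a), $\|K^j\|\le Le^{LT}$. Hence (3.3) yields

$$\max_{t\in[0,T]}\|x_\sigma(t)-x_\tau(t)\|\le Le^{LT}\sum_{j=1}^{p-1}|\sigma_j-\tau_j|.$$

Thus $x_\tau(s)$ is jointly continuous in $(s,\tau)$, and so is the second factor in (3.5).

Now let $(\sigma^m,\tau^m)\to(\sigma,\tau)$. If $s\notin\{\sigma_1,\dots,\sigma_{p-1}\}$, then $F_{\sigma^m}(s,\cdot)=F_\sigma(s,\cdot)$ for all large $m$. The convergence of the trajectories and Assumption 2.1 then give $A_{\sigma^m,\tau^m}(s)\to A_{\sigma,\tau}(s)$. By Lemma 3.1(c), the first factor in (3.5) is jointly continuous in $(t,s,\sigma,\tau)$. □

### 3.2 State Derivatives: The Variational System

The derivatives of the state can now be read from the limits of integration in (3.3). Let $e^j$ be the $j$th coordinate vector of $\mathbb R^{p-1}$.

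**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold, and fix $\tau\in\mathcal T$ and $t\in[0,T]$. As $\sigma\to\tau$ in $\mathcal T$,*

$$x_\sigma(t)-x_\tau(t)=\sum_{j=1}^{p-1}(t\wedge\sigma_j-t\wedge\tau_j)\,\phi^j_\tau(t)+o(\|\sigma-\tau\|). \tag{3.6}$$

*In particular, the following statements hold for $j=1,\dots,p-1$.*

*(a) If $\tau_{j-1}<\tau_j$, then*

$$\lim_{\epsilon\to0-}\frac{x_{\tau+\epsilon e^j}(t)-x_\tau(t)}{\epsilon}=\phi^j_\tau(t).$$

*(b) If $\tau_j<\tau_{j+1}$, then*

$$\lim_{\epsilon\to0+}\frac{x_{\tau+\epsilon e^j}(t)-x_\tau(t)}{\epsilon}=\begin{cases}\phi^j_\tau(t),&t\ne\tau_j,\\ 0,&t=\tau_j.\end{cases}$$

*(c) If $\tau_{j-1}<\tau_j<\tau_{j+1}$ and $t\ne\tau_j$, then the partial derivative of $x_\tau(t)$ with respect to $\tau_j$ exists and equals $\phi^j_\tau(t)$.*

*Proof.* Consider the $j$th integral in (3.3). If $t<\tau_j$, it vanishes for $\sigma$ near $\tau$, as does the $j$th term of (3.6). If $t\ge\tau_j$, its interval of integration has $\tau_j$ as an endpoint and length at most $|\sigma_j-\tau_j|$. By (3.4) and the continuity of $K^j$, the integrand is $\phi^j_\tau(t)+o(1)$ uniformly on that interval. This proves (3.6).

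Now take $\sigma=\tau+\epsilon e^j$. The hypotheses of (a) and (b) place $\sigma$ in $\mathcal T$ for small $\epsilon$ of the stated sign. At $r=\tau_j$, the function $r\mapsto t\wedge r$ has left derivative $1$ if $t\ge\tau_j$ and right derivative $1$ if $t>\tau_j$. In the other cases these derivatives are $0$. Since $\phi^j_\tau(t)=0$ for $t<\tau_j$, we obtain (a) and (b), and hence (c). □

Parts (a), (b) and (c) are Theorems 3.1, 3.2 and 3.3 of [9]. Expansion (3.6) also explains the exceptional time $t=\tau_j$: it is the corner of the minimum function.

### 3.3 The Cost Gradient: Formulae and Continuity

Let $\lambda_\tau$ be the absolutely continuous solution on $[0,T]$ of the *costate system*

$$\dot\lambda_\tau(t)=-DF_\tau(t,x_\tau(t))^\top\lambda_\tau(t),\qquad\lambda_\tau(T)=D\Phi(x_\tau(T))^\top. \tag{3.7}$$

**Theorem 3.4.** *Under Assumptions 2.1–2.3, $J$ is differentiable at every $\tau\in\mathcal T$ in the sense of Section 2, and its gradient is continuous on $\mathcal T$. For $j=1,\dots,p-1$,*

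$$\frac{\partial J(\tau)}{\partial\tau_j}=D\Phi(x_\tau(T))\,\phi^j_\tau(T)=\lambda_\tau(\tau_j)^\top\Big[f^j(\tau_j,x_\tau(\tau_j))-f^{j+1}(\tau_j,x_\tau(\tau_j))\Big].$$

*Proof.* At $t=T$, the coefficients in (3.6) are $\sigma_j-\tau_j$. Thus $x_\tau(T)$ is differentiable on $\mathcal T$, with

$$\frac{\partial x_\tau(T)}{\partial\tau_j}=\phi^j_\tau(T)=K^j(T,\tau_j,\tau,\tau).$$

The right-hand side is continuous in $\tau$ by Theorem 3.2. The chain rule now gives the first formula and the continuity of the gradient.

By (3.1) and (3.7), the absolutely continuous function $\lambda_\tau^\top\phi^j_\tau$ has derivative zero almost everywhere on $[\tau_j,T]$. Equating its values at $T$ and $\tau_j$ gives the second formula. □

For $\tau_0<\tau_1<\dots<\tau_p$, this is the content of Theorems 3.4 and 3.5 of [9] and of the continuity statement in Section 3.3 of that paper. The proof of their result is therefore complete.

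The saving over earlier direct proofs can be stated concretely. After bounding the trajectories, [9] uses five Gronwall arguments: one for the size of the perturbation, one for each one-sided derivative, and one each for the convergence of states and of costates. The proof of [1, Theorem 2.4] uses three such estimates to obtain the costate formula, and that theorem does not include continuity of the gradient. Here all of these estimates are replaced by the bound on the terms of (3.2). Left and right perturbations are treated together, and the continuity needed to differentiate (3.3) is the same continuity that passes to the gradient.

## 4 Indirect Differentiation: Flows and Time Scaling

Let $X^i(t;s,\xi)$ denote the solution of mode $i$ that equals $\xi$ at time $s$. Then

$$x_\tau(T)=X^p(T;\tau_{p-1},\cdot)\circ\dots\circ X^1(\tau_1;0,\cdot)\,(x^0).$$

Peano's theorem [5, Chapter V, Theorem 3.1] states that the flow of a continuous vector field with a continuous state Jacobian is $C^1$ in $(t,s,\xi)$. If this theorem is taken as given, then the chain rule shows at once that $J$ is $C^1$. A recent use of this argument, for bilinear systems, appears in [2].

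This is brief because the analysis has been moved into the citation. Indeed, differentiability with respect to initial data is itself a switching time problem. Let $f$ satisfy Assumptions 2.1 and 2.2, let $X$ be its flow, and let $u^1,\dots,u^n$ be a basis of $\mathbb R^n$. For the $n+2$ modes $u^1,\dots,u^n,0,f$, the first $n+1$ of which are constant, we have

$$x_\tau(T)=X(T;s,\xi),\qquad s=\tau_{n+1},\qquad \xi=x^0+\sum_{i=1}^n(\tau_i-\tau_{i-1})u^i.$$

The map $\tau\mapsto(s,\xi)$ is affine and invertible. For a suitable $x^0$, any given point of $(0,T)\times\mathbb R^n$ is the image of an interior point of $\mathcal T$. Theorem 3.4, with $\Phi$ a coordinate function, therefore shows that $X(T;s,\xi)$ is $C^1$ in $(s,\xi)$ on $(0,T)\times\mathbb R^n$.

Written out in full along the lines of [5], the flow proof first establishes continuous dependence, then treats difference quotients in the initial state and in the initial time. It must then differentiate the composition, and examine $t=\tau_j$ separately because the composition representing $x_\tau(t)$ changes there. Section 3 applies the secant argument once, to the switched system itself, and needs no composition.

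Time scaling offers another indirect proof. It relies on the corresponding theorem for differentiable dependence on parameters. Since it turns $t$ into a state variable, applying that theorem also requires the modes to be differentiable in $t$, which Section 3 does not.

Theorem 3.4 also bears on the comparison made in [9] between the two formulations. The durations $\theta_i=\tau_i-\tau_{i-1}$ define an affine bijection from $\mathcal T$ onto the set of admissible duration vectors, and the time-scaled cost is $J$ expressed in these variables. Under Assumptions 2.1–2.3, both costs are therefore continuously differentiable relative to their feasible sets, even where some durations vanish. At such points a single coordinate perturbation of $\tau$ may be inadmissible, but Theorem 3.4 still gives the derivative in every feasible direction. This does not affect the numerical convenience of integrating over fixed intervals.

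## 5 Conclusion

Under Assumptions 2.1–2.3, the state derivatives, the two gradient formulae and the continuity theorem of Loxton, Lin and Teo all follow from identity (3.3) and the continuity of its kernels. The identity is the variation of constants formula for the difference of two trajectories. It holds for any two admissible switching time vectors, so neither the direction of a perturbation nor the merging of switching times calls for a separate proof.
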